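# Tensor Deflation for CANDECOMP/PARAFAC Beyond Full Column Rank: Complex Rank in Polynomial Time When Two Factor Matrices Have Bounded Nullity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank splitting reduces a CANDECOMP/PARAFAC decomposition (CPD) to smaller ones when two factor matrices have full column rank. We show that the decomposition stays tractable under any bounded violation of this condition. Fix the order $N\ge3$ and an integer $k$. Given a tensor with rational entries, a randomised polynomial-time algorithm decides whether its rank over $\mathbb C$ exceeds its second largest multilinear rank by at most $k$. If so, it computes the rank and an exact minimal CPD, and decides whether that CPD is unique. No genericity, uniqueness or Kruskal-rank assumption is made. For order 3 and input length $L$, the cost is $L^{O(k^6)}$. The method also computes commuting extensions of a fixed number of rational matrices by a fixed number of rows and columns.

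## I. Introduction

The rank of a matrix can be found by removing one rank-1 term at a time. For a tensor, subtracting a best rank-1 approximation may raise the rank [1], and computing the rank is NP-hard [2], [3].

Phan, Tichavský and Cichocki [4] showed that deflation is nevertheless possible when two factor matrices have full column rank. An exact decomposition into two blocks of sizes $K$ and $R-K$ then splits the CPD. The same rank condition underlies the eigenvalue methods for the CPD [5], [6]. This paper asks what survives when each of the two factor matrices may have a null space of dimension $k$.

Existing algorithms in this range add other assumptions. Those of Domanov and De Lathauwer [7], Chen and Rademacher [8], and Sivan [9] use conditions of Kruskal type or their relaxations. Those of Koiran [10] and of Kothari, Moitra and Wein [11] treat generic tensors. Several of them allow large $k$, but all require a unique CPD. Worst-case algorithms are known for two slices [12] and for bounded total rank [13].

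We give a polynomial-time algorithm for every fixed $k$ and order, with no further assumption on the factors. It applies to tensors with infinitely many minimal CPDs, and to tensors that are limits of tensors of smaller rank. The input is rational and noiseless, the rank is taken over $\mathbb C$, and the algorithm is randomised.

The closest earlier work is Koiran's [10], [16]. Following Strassen [14], he expresses a CPD as an extension of the slices to commuting diagonalisable matrices (see also [15]). He computes the extension when commutator ranks force it to be unique, and proves that the unrestricted problem is NP-hard. We use the same formulation. It has of the order of $R$ unknowns even for $k=1$, and its solutions can form families of unbounded dimension. We show that, after deflation, they fill a set of *bounded codimension* in an affine space described by boundedly many parameters. A random section of bounded dimension therefore contains a solution.

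Section II states the results. Section III derives the algorithm, Section IV gives examples, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries

Tensors are denoted by $\boldsymbol{\mathcal Y}$, matrices by capital letters, and the mode-$n$ product by $\times_n$. A CPD with $R$ terms is

$$\boldsymbol{\mathcal Y}=[\![A^{(1)},\dots,A^{(N)}]\!]=\sum_{t=1}^R a^{(1)}_t\circ\cdots\circ a^{(N)}_t ,$$

with complex factor matrices. It is *minimal* if $R=\operatorname{rank}\boldsymbol{\mathcal Y}$. Two CPDs are equal if they have the same rank-1 terms. Let $R_n$ be the rank of the mode-$n$ matricization, and order the modes so that $R_1\ge R_2\ge\dots\ge R_N$.

In a minimal CPD, the Khatri–Rao product of any $N-1$ factor matrices has full column rank, since otherwise one term could be absorbed into the others. Hence $\operatorname{rank}A^{(n)}=R_n$. Two factor matrices therefore have nullity at most $k$ exactly when

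$$\operatorname{rank}\boldsymbol{\mathcal Y}\le R_2+k. \tag{1}$$

The case $k=0$ is the condition of [4].

For commuting diagonalisable matrices, the *multiplicities* are the dimensions of their joint eigenspaces. Random numbers are integers of polynomial bit length. "With high probability" means with probability at least $0.99$. Every such claim follows from the Schwartz–Zippel lemma.

**Theorem 1 (CPD with bounded nullity).** *Fix $N\ge3$ and $k\ge1$. There is a randomised algorithm which, given a rational tensor $\boldsymbol{\mathcal Y}$ of order $N$, decides whether (1) holds over $\mathbb C$. If it does, the algorithm returns the rank and a minimal CPD, and decides whether the minimal CPD is unique. It is correct with probability at least $2/3$. Its number of bit operations is polynomial in the input length $L$, and is $L^{O(k^6)}$ for $N=3$.*

*Proof.* See Appendix F.

The CPD is returned exactly, in the form

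$$\boldsymbol{\mathcal Y}(:,:,i_3,\dots,i_N)=P\,T^{(3)}_{i_3}\cdots T^{(N)}_{i_N}\,Q, \tag{2}$$

where the $T^{(n)}_i$ are commuting diagonalisable $R\times R$ matrices over a number field of polynomial degree. Any joint eigenbasis turns (2) into factor matrices.

We will reduce Theorem 1 to a problem with few slices.

**Problem P.** The data are an integer $R$, rational $I_1\times I_2$ matrices $Y_0,\dots,Y_m$ with no common left or right null vector, and rational quadratic forms in $c=(c_0,\dots,c_m)$. Let $\mathcal C$ be the set of their common zeros with $c_0=1$. Find complex vectors $a_t,b_t$ and points $c^t\in\mathcal C$ such that

$$Y_j=\sum_{t=1}^R c^t_j\,a_tb_t^T,\qquad j=0,\dots,m, \tag{3}$$

or report that none exist. We write $\rho=\operatorname{rank}Y_0$ and $h=R-\rho$.

**Theorem 2 (Few slices).** *Problem P can be solved by a randomised algorithm in $L^{O(m^2(h+1)^4)}$ bit operations, where $L\ge R$ bounds the input length.*

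A *commuting extension* of square matrices $X_1,\dots,X_m$ is a commuting tuple of larger matrices that have the $X_j$ as their upper left blocks [15].

**Corollary 1 (Commuting extensions).** *Fix $m$ and $h$. In randomised polynomial time one can decide whether $m$ rational $\rho\times\rho$ matrices have a complex commuting extension of size $\rho+h$, and find one if they do. The same holds for diagonalisable commuting extensions.*

*Proof.* See Appendix E for both statements.

The corollary includes pairs of matrices, which the algorithms of [16] do not cover.

## III. Deflation and Completion Algorithm

By an exact Tucker compression, we assume that $\boldsymbol{\mathcal Y}$ has size $I_1\times\dots\times I_N$ with $I_n=R_n$.

### A. Compression of modes $3,\dots,N$

Put $\ell=6k+2$. For $n\ge3$, draw a random $\ell\times I_n$ matrix $\Omega_n$, with rows indexed from 0, and form

$$\boldsymbol{\mathcal Y}'=\boldsymbol{\mathcal Y}\times_3\Omega_3\cdots\times_N\Omega_N .$$

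List the $I_1\times I_2$ slices of $\boldsymbol{\mathcal Y}'$ as $Y_0,\dots,Y_m$. Here $m+1=\ell^{N-2}$, and $Y_0$ has index $(0,\dots,0)$.

Fix a minimal CPD of $\boldsymbol{\mathcal Y}$. Call the compression *faithful* if, for each $n\ge3$, row 0 of $\Omega_nA^{(n)}$ has no zero entry, and every set of at most $\ell$ independent columns of $A^{(n)}$ stays independent under $\Omega_n$. This holds with high probability.

**Lemma 1 (Compression).** *Assume (1) and a faithful compression, and let $R=\operatorname{rank}\boldsymbol{\mathcal Y}$. Then:*

- *$\operatorname{rank}\boldsymbol{\mathcal Y}'=R$, $\operatorname{rank}Y_0\ge R-2k$, and the $Y_j$ have no common left or right null vector.*
- *Every minimal CPD of $\boldsymbol{\mathcal Y}'$ is the image of a CPD of $\boldsymbol{\mathcal Y}$, in which equal columns of a compressed factor matrix come from equal columns.*

*Proof.* See Appendix A.

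We obtain Problem P with $h\le2k$. For $N=3$ there are no quadratic forms. For $N>3$ they are the $2\times2$ minors which say that $c$ is a rank-1 tensor of order $N-2$.

### B. Reformulation as a matrix completion

Change bases so that $Y_0$ has $I_\rho$ as its upper left block and zeros elsewhere. For $R\ge I_1+I_2-\rho$, let $P$ consist of the first $I_1$ rows of $I_R$. Let $Q$ consist of columns $1,\dots,\rho$ and $I_1+1,\dots,I_1+I_2-\rho$ of $I_R$. Then $PQ=Y_0$.

A *relation* is an equation

$$q(Z)=\sum_{i,j=0}^m q_{ij}Z_iZ_j=0,\qquad Z_0=I_R,$$

where $q$ is either a commutator or one of the given quadratic forms. A *completion* is a tuple of diagonalisable $R\times R$ matrices $Z_1,\dots,Z_m$ that satisfies all relations and $PZ_jQ=Y_j$. The next lemma is a rectangular version of [10, Theorem 4].

**Lemma 2.** *Problem P is solvable if and only if $R\ge I_1+I_2-\rho$ and a completion exists. Every solution arises by diagonalising a completion.*

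*Proof.* Diagonalising a completion gives (3).

Conversely, let $A=[a_t]$ and $B=[b_t]$ satisfy (3). Both have full row rank, and $AB^T=Y_0$. The last $I_2-\rho$ columns of $B^T$ are independent vectors in $\ker A$, which gives the inequality.

Build an $R\times R$ matrix $F$ as follows. Put the columns of $B^T$ in the positions selected by $Q$. In positions $\rho+1,\dots,I_1$, put preimages under $A$ of the corresponding unit vectors. Fill the remaining positions so that the last $R-I_1$ columns form a basis of $\ker A$. Then $F$ is invertible, $AF=P$ and $FQ=B^T$. Take $Z_j=F^{-1}\operatorname{diag}_t(c^t_j)F$. ∎

We partition

$$Z_j=\begin{bmatrix}X_j&U_j\\ V_j&W_j\end{bmatrix},\qquad X_j\in\mathbb C^{\rho\times\rho},\quad W_j\in\mathbb C^{h\times h}.$$

The data prescribe $X_j$, some columns $\bar U_j$ of $U_j$, some rows $\bar V_j$ of $V_j$, and some entries of $W_j$.

### C. Deflation

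We first remove a block that splits off in modes 1 and 2, as in [4]. This step bounds the multiplicities of every completion of the remainder.

**Lemma 3 (Deflation).** *In polynomial time one can find rational bases in which $Y_j=S_j\oplus\widetilde Y_j$. The $K\times K$ matrices $S_0=I,S_1,\dots,S_m$ commute and are diagonalisable, with joint eigenvalues in $\mathcal C$. Moreover:*

- *Problem P is solvable for the $Y_j$ with $R$ terms if and only if it is solvable for the $\widetilde Y_j$ with $R-K$ terms.*
- *Every completion of the latter problem has multiplicities at most $2h$.*

*Proof.* See Appendix B.

Here $K=0$ is allowed. Deflation leaves $h$ unchanged, and we drop the tildes.

### D. Linear systems for $U$ and $V$

Put $s=mh$ and $U=[U_1,\dots,U_m]$, and let $V$ be the $s\times\rho$ matrix obtained by stacking the $V_j$. With $J_q=(q_{ij})_{i,j\ge1}\otimes I_h$, the upper left block of a relation is

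$$UJ_qV=-q(X). \tag{4}$$

Let the columns of $A_0$ be a basis of the sum of the column spaces of all $q(X)$. Let the rows of $B_0$ be a basis of the sum of their row spaces. By (4), no completion exists if either basis has more than $s$ elements.

We introduce parameters $\theta=(W_1,\dots,W_m,G,M,G',M')$, where $G$ and $G'$ are $s\times s$, and consider two systems:

$$\sum_{i,j}q_{ij}(X_iU_j+U_iW_j)=0\ \ \text{for all }q,\qquad UG=A_0M,\qquad \bar U_j\text{ as prescribed}; \tag{5}$$

$$\sum_{i,j}q_{ij}(V_iX_j+W_iV_j)=0\ \ \text{for all }q,\qquad G'V=M'B_0,\qquad \bar V_j\text{ as prescribed}. \tag{6}$$

The sums are the off-diagonal blocks of the relations. The parameter $\theta$ has $O(s^2)$ entries. For fixed $\theta$, system (5) is linear in $U$ and system (6) is linear in $V$.

### E. Perturbations that preserve diagonalisability

The solution spaces of (5) and (6) can have dimension of order $R$. Diagonalisability is not an open condition when eigenvalues repeat, so completions might a priori occupy only a thin part of these spaces. The following lemma rules this out.

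**Lemma 4 (Bounded codimension).** *Let $D_1,\dots,D_m$ be diagonalisable $R\times R$ matrices that satisfy the relations and have multiplicities at most $p$. Let $H\subseteq\mathbb C^R$ have dimension $h$, and let $\mathcal P\subseteq H^m$ be a subspace. Let $\mathcal L$ be the set of linear maps $\Delta=(\Delta_1,\dots,\Delta_m):\mathbb C^R\to\mathcal P$ that vanish on $H$ and for which $D+\Delta$ satisfies the relations.*

*Then $\mathcal L$ is a vector space. There are a subspace $\mathcal L_1\subseteq\mathcal L$ of codimension at most $phs^2$ and a nonzero polynomial $\varphi$ on $\mathcal L_1$, of degree at most $2R^2$, such that $D+\Delta$ is diagonalisable whenever $\Delta\in\mathcal L_1$ and $\varphi(\Delta)\ne0$.*

*Proof.* See Appendix C.

### F. Reduction to boundedly many unknowns

Put $d=s^2+(2h+1)hs^2$. Write either of (5), (6) as $S(\theta)x=b(\theta)$, with $x\in\mathbb C^\nu$ and $\nu=s\rho$. For each $\sigma\in\{0,\dots,\nu\}$, draw a matrix $\Gamma$ with $\sigma$ rows, a matrix $\Phi$ with $\nu-\sigma$ rows, and a vector $g$, all at random. Define $x(\theta,u)$ by the square system

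$$\begin{bmatrix}\Gamma S(\theta)\\ \Phi\end{bmatrix}x=\begin{bmatrix}\Gamma b(\theta)\\ g+(u,0)\end{bmatrix},\qquad u\in\mathbb C^{\min(d,\nu-\sigma)}. \tag{7}$$

We do this independently for $U$ and $V$. Cramer's rule gives $(\nu+1)^2$ *candidate families* $Z(\omega)$, where $\omega$ collects $\theta$ and the two vectors $u$. Their entries are rational functions of polynomial degree in $O(m^2h^4)$ variables.

**Lemma 5 (Candidate families).** *Suppose that all completions have multiplicities at most $2h+1$. Before the random choices, fix a completion $Z^*$ and a polynomial $\psi$ of degree at most $2R$ with $\psi(Z^*)\ne0$. With high probability, some candidate family contains a completion $Z$ with $\psi(Z)\ne0$.*

*Proof.* See Appendix D.

The polynomial $\psi$ is needed only for the uniqueness test. Algorithm 1 collects the steps.

> **Algorithm 1: Deflation and completion**
>
> **Input:** a rational tensor $\boldsymbol{\mathcal Y}$ and an integer $k$.
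>
> 1. Compress to $I_n=R_n$, and form $\boldsymbol{\mathcal Y}'$.
> 2. For $R=I_1,\dots,I_2+k$:
>    - Skip $R$ unless $I_1+I_2-\rho\le R\le\rho+2k$ and the slices have no common null vector.
>    - Deflate as in Lemma 3.
>    - Build the candidate families (7), and search them for a completion.
>    - If one is found, restore the deflated block and lift it to the form (2). If (2) holds, return it.
> 3. Report that (1) fails.

The search dominates the cost. It is a polynomial system whose number of variables does not depend on the size of the tensor.

## IV. Examples

The following examples, both with rational entries, show the scope of Theorem 1.

**Example 1 (Two blocks with overlapping subspaces).** Let $\boldsymbol{\mathcal Y}=[\![A,B,C]\!]+\boldsymbol{\mathcal G}$. Here $A$ and $B$ are invertible $n\times n$ matrices, $C$ has nonzero columns, and $\boldsymbol{\mathcal G}$ is any tensor of multilinear rank $(K,K,K)$ in the same space. The mode-1 and mode-2 subspaces of $\boldsymbol{\mathcal G}$ lie inside those of the first block, so the two blocks are not separated as in [4].

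The rank is at most $n+K^2$, and two multilinear ranks are at least $n-K$. Theorem 1 applies with $k=K^2+K$. For fixed $K$, a minimal CPD is thus computable in polynomial time, whatever $C$ and $\boldsymbol{\mathcal G}$ are.

**Example 2 (A degenerate tensor).** Let $J$ be the nilpotent Jordan block of size $n>k$, and take the slices $I,J,\dots,J^k$. The rank exceeds $n$, because $J$ is not diagonalisable. It is at most $n+k$, because the slices are upper left blocks of powers of the cyclic shift of size $n+k$. So Theorem 1 applies.

Perturbing $J$ shows that the tensor is a limit of rank-$n$ tensors. All commutators of its slices vanish, so the hypotheses of [10] fail. Its minimal CPD is also not unique. Otherwise conjugation by the connected group of invertible polynomials in $J$ would fix every term, and every mode-1 vector would be an eigenvector of $J$.

## V. Conclusions

For rational tensors of fixed order, two factor matrices of bounded nullity are enough to compute the complex rank, find a minimal CPD and test its uniqueness in randomised polynomial time. Deflation bounds the multiplicities, and this bound reduces the search to boundedly many unknowns.

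The exponent is large and has not been optimised, so the algorithm is not proposed as a numerical method. Real rank and noisy data are not treated.

## Appendix A: Proof of Lemma 1

We use the splitting theorem of Lovitz and Petrov [17]. Consider $M\ge2$ nonzero rank-1 tensors whose mode-$n$ factors span a space of dimension $d_n$. If the tensors span a space of dimension at most $\sum_n(d_n-1)$, then they can be partitioned into two nonempty sets whose spans meet only in 0.

If the tensors sum to zero, each of the two sets then sums to zero. A minimal zero-sum family therefore satisfies

$$\sum_{n=1}^N(d_n-1)\le M-2. \tag{8}$$

We have $Y_0=A^{(1)}DA^{(2)T}$ with $D$ diagonal and invertible. Sylvester's inequality gives $\operatorname{rank}Y_0\ge R-2k$.

Call the compressed terms of the fixed CPD *old*. Take any CPD of $\boldsymbol{\mathcal Y}'$ with $R'\le R$ nonzero terms, and call these *new*. Its mode-2 factor matrix has rank at least $\operatorname{rank}Y_0$, and hence nullity at most $2k$.

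Partition the old terms and the negated new terms into minimal zero-sum groups. Consider a group with $r$ old and $r'$ new terms. Let $\kappa$ be the nullity of its old mode-1 vectors, and $\kappa'$ that of its new mode-2 vectors. Since $d_1\ge r-\kappa$ and $d_2\ge r'-\kappa'$, (8) gives

$$\sum_{n\ge3}(d_n-1)\le\kappa+\kappa',\qquad\text{and}\qquad \sum_{\text{groups}}(\kappa+\kappa')\le3k. \tag{9}$$

For $n\ge3$, let $\mathcal F_n$ be the span of the uncompressed mode-$n$ vectors of the old terms in the group. We have $d_n\le3k+1<\ell$. Faithfulness then implies that $\dim\mathcal F_n\le d_n$ and that $\Omega_n$ is injective on $\mathcal F_n$.

Choose linear maps $\mathbb C^\ell\to\mathcal F_n$ that invert $\Omega_n$ on $\mathcal F_n$. They turn the $r'$ new terms into a decomposition of the sum of the $r$ uncompressed old terms. Minimality of the fixed CPD gives $r'\ge r$. Summing over the groups, $R'=R$, and $r'=r$ in every group.

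If a new mode-$n$ vector lay outside $\Omega_n\mathcal F_n$, we could choose the map to send it to zero. This would leave $r-1$ terms, contradicting minimality. Hence the maps lift the new CPD to a CPD of $\boldsymbol{\mathcal Y}$.

For a fixed $n$, (9) shows that the spaces $\mathcal F_n$ of dimension at least 2 have total dimension at most $6k$. Any two lifted mode-$n$ vectors therefore lie in the span of at most $\ell$ columns of $A^{(n)}$. On this span $\Omega_n$ is injective, so equal columns have equal lifts.

Finally, the old terms form a minimal CPD of $\boldsymbol{\mathcal Y}'$. Its first two multilinear ranks are thus $I_1$ and $I_2$, which excludes common null vectors. ∎

## Appendix B: Proof of Lemma 3

Call $v\in\mathbb C^\rho$ a *right vector* if, for some $c\in\mathcal C$, it satisfies $X_jv=c_jv$ and $\bar V_jv=0$ for all $j$. Define *left vectors* by $w^TX_j=c_jw^T$ and $w^T\bar U_j=0$. Let $\mathcal S$ be the span of the right vectors, and let $\mathcal T$ be the annihilator of the left vectors.

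Let $f_j$ be the squarefree part of the characteristic polynomial of $X_j$. Then $\mathcal S$ is the largest subspace that is invariant under all $X_j$ and on which all $\bar V_j$, $q(X)$ and $f_j(X_j)$ vanish. It is therefore computable by rational linear algebra. By transposition, so is $\mathcal T$.

The $X_j$ are jointly diagonalisable on $\mathcal S$ and on $\mathbb C^\rho/\mathcal T$. Hence there are invariant subspaces $\mathcal S'$ and $\mathcal T'\supseteq\mathcal T$ with

$$\mathcal S=(\mathcal S\cap\mathcal T)\oplus\mathcal S',\qquad \mathbb C^\rho/\mathcal T=(\mathcal S+\mathcal T)/\mathcal T\ \oplus\ \mathcal T'/\mathcal T .$$

They can be found over $\mathbb Q$, because a projector onto a given subspace that commutes with the $X_j$ is the solution of a linear system.

Now $\mathbb C^\rho=\mathcal S'\oplus\mathcal T'$. The $\bar V_j$ vanish on $\mathcal S'$, and the columns of the $\bar U_j$ lie in $\mathcal T'$. This gives $Y_j=S_j\oplus\widetilde Y_j$ with $S_j=X_j|_{\mathcal S'}$.

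*Number of terms.* After diagonalising the $S_j$, it suffices to treat $K=1$. A solution for the $\widetilde Y_j$ extends by one term.

For the converse we use the classical substitution argument. In a solution of (3), some $a_t$ has a nonzero first entry. Project the columns along $a_t$ onto the last $I_1-1$ coordinates, and delete the first column. This maps $Y_j$ to $\widetilde Y_j$, removes term $t$, and keeps the other points $c^{t'}$.

*Multiplicities.* Suppose that a completion for the $\widetilde Y_j$ has a joint eigenvalue of multiplicity $e>2h$. Its left and right eigenspaces are paired nondegenerately. In each of them, the vectors whose last $h$ entries vanish form a subspace of dimension at least $e-h>e/2$. So the reduced problem has a left vector $w$ and a right vector $v$ with $w^Tv\ne0$.

Extended by zero, these are left and right vectors of the original problem. But $v\in\mathcal S\cap\mathcal T'\subseteq\mathcal T$, so $w^Tv=0$. This is a contradiction. ∎

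## Appendix C: Proof of Lemma 4

Let $E_c$ be the joint eigenspaces of $D$, with dimensions $e_c\le p$ and spectral projectors $\pi_c$. We set $c_0=1$, $D_0=I$, $\Delta_0=0$, and $\xi_0=0$ for $\xi\in\mathcal P$.

*Step 1: description of $\mathcal L$.* Since $\Delta_i\Delta_j=0$, we have

$$q(D+\Delta)=\sum_{i,j}q_{ij}(D_i\Delta_j+\Delta_iD_j).$$

Apply this to vectors in $E_c$. The relations hold if and only if $\Delta$ maps each $E_c$ into

$$\Lambda_c=\Big\{\xi\in\mathcal P:\ \sum_{i,j}q_{ij}(D_i\xi_j+c_j\xi_i)=0\ \text{ for all }q\Big\}.$$

Thus $\mathcal L$ is the subspace of $\bigoplus_c\operatorname{Hom}(E_c,\Lambda_c)$ defined by $\Delta|_H=0$. Its codimension there is at most $hs$.

For $\xi\in\Lambda_c$, the commutators give $(D_i-c_i)\xi_j=(D_j-c_j)\xi_i$. Hence, for each $c'\ne c$, there is a unique $v_{c'}\in E_{c'}$ with

$$\pi_{c'}\xi_j=(c'_j-c_j)\,v_{c'}\quad\text{for all }j. \tag{10}$$

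Let $\bar\Lambda_c\subseteq E_c^m$ be the image of $\Lambda_c$ under $\pi_c$, applied to each component, and put $r_c=\dim\bar\Lambda_c$.

*Step 2: choice of $\mathcal L_1$.* Start from $\mathcal L$. If the current space does not project onto $\operatorname{Hom}(E_c,\Lambda_c)$ for some unfrozen $c$, *freeze* $c$ by imposing $\Delta|_{E_c}=0$. Repeat while this is possible.

Each step strictly lowers the codimension of the current space in the sum of the $\operatorname{Hom}(E_c,\Lambda_c)$ over unfrozen $c$. So there are at most $hs$ steps. Each costs at most $ps$ dimensions. The final space $\mathcal L_1$ has codimension at most $phs^2$ in $\mathcal L$, and it projects onto $\operatorname{Hom}(E_c,\Lambda_c)$ for every unfrozen $c$.

*Step 3: for every $\Delta\in\mathcal L$, the tuple $Z=D+\Delta$ has at least $e_c-r_c$ independent joint eigenvectors at $c$.* Define

$$\mu_Z(v)=\big((Z_j-c_j)v\big)_{j\ge1},\qquad \mathcal N=\mu_Z^{-1}(\mathcal P).$$

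The space $\mathcal N$ does not depend on $\Delta$, because $\Delta$ takes values in $\mathcal P$. Let $v\in\mathcal N$ and $\xi=\mu_Z(v)$. Since $q(c)=0$ and $Z_i=D_i$ on $H$,

$$0=q(Z)v=\sum_{i,j}q_{ij}(D_i\xi_j+c_j\xi_i).$$

So $\mu_Z$ maps $\mathcal N$ into $\Lambda_c$.

For $Z=D$, the kernel of this map is $E_c$. By (10), its image is $\{\xi\in\Lambda_c:\pi_c\xi=0\}$. Hence $\dim\mathcal N=e_c+\dim\Lambda_c-r_c$. For every $Z$, the kernel of $\mu_Z$ therefore has dimension at least $e_c-r_c$.

*Step 4: the compressions $\Theta_j=\pi_c\Delta_j\pi_c$ commute.* By (10), for $c'\ne c$ we can write $\pi_{c'}\Delta_j\pi_c=(c'_j-c_j)F_{c'c}$, with $F_{c'c}$ independent of $j$. Expanding $\pi_c\Delta_i\Delta_j\pi_c=0$ gives

$$\Theta_i\Theta_j=\sum_{c'\ne c}(c'_i-c_i)(c'_j-c_j)F_{cc'}F_{c'c},$$

which is symmetric in $i$ and $j$.

*Step 5: a multiple eigenvalue moves in only one direction.* Let $c$ be unfrozen, with $e_c\ge2$ and $r_c>0$. By Step 2, $\Theta$ can be any linear map $E_c\to\bar\Lambda_c$. Take $\Theta_j=\xi_jy+\xi'_jy'$, where $\xi,\xi'\in\bar\Lambda_c$ and $y,y'$ are independent functionals on $E_c$.

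In $[\Theta_i,\Theta_j]=0$, take the part bilinear in $(\xi,\xi')$ and then the coefficient of $y'$. This gives

$$y(\xi'_j)\,\xi_i=y(\xi'_i)\,\xi_j .$$

Fix $\xi'$ and $y$ so that $\tau^c=(y(\xi'_j))_j\ne0$. Every $\xi\in\bar\Lambda_c$ then has the form $(\tau^c_jw)_j$. Thus

$$\bar\Lambda_c=\{(\tau^c_jw)_j:\ w\in E'_c\}$$

for a subspace $E'_c\subseteq E_c$ of dimension $r_c$.

*Step 6: the polynomial $\varphi$.* Choose $\gamma\in\mathbb C^m$ so that the numbers $\gamma\cdot c$ are distinct and every $\gamma\cdot\tau^c$ is nonzero. Put

$$n_c=\begin{cases}e_c,& c\text{ frozen},\\ e_c-r_c,& c\text{ unfrozen},\ e_c\ge2,\\ 0,& c\text{ unfrozen},\ e_c=1.\end{cases}$$

By Steps 2 and 3, for each $\Delta\in\mathcal L_1$ the tuple $D+\Delta$ has $n_c$ independent joint eigenvectors at $c$. The characteristic polynomial of $\gamma\cdot(D+\Delta)$ therefore factors as $f\,g_\Delta$, where $f(\lambda)=\prod_c(\lambda-\gamma\cdot c)^{n_c}$. Define

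$$\varphi(\Delta)=\operatorname{disc}(g_\Delta)\,\operatorname{Res}(f,g_\Delta),$$

with empty factors equal to 1. Its degree is at most $2R^2$.

If $\varphi(\Delta)\ne0$, each root of $g_\Delta$ is a simple eigenvalue. Its eigenvector is a joint eigenvector, by commutativity. These vectors and the previous ones form a basis, so $D+\Delta$ is diagonalisable.

It remains to show that $\varphi$ is not identically zero. For unfrozen $c$ with $e_c\ge2$, Step 5 shows that $\gamma\cdot\Theta$ can be any map $E_c\to E'_c$, where $E'_c=0$ if $r_c=0$. For generic $\Delta\in\mathcal L_1$, it therefore has $r_c$ distinct nonzero eigenvalues, simultaneously for all such $c$. Fix such a $\Delta$.

We use first-order perturbation theory for a semisimple eigenvalue [19, Ch. II]. The $e_c$ eigenvalues of $\gamma\cdot(D+\varepsilon\Delta)$ near $\gamma\cdot c$ are $\gamma\cdot c+\varepsilon\lambda+o(\varepsilon)$, where $\lambda$ runs over the eigenvalues of $\gamma\cdot\Theta$.

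For small $\varepsilon\ne0$, the $r_c$ roots of $g_{\varepsilon\Delta}$ near such a $\gamma\cdot c$ are thus simple and different from $\gamma\cdot c$. An unfrozen $c$ with $e_c=1$ contributes one simple root, away from the roots of $f$. A frozen $c$ contributes none. Hence $\varphi(\varepsilon\Delta)\ne0$. ∎

## Appendix D: Proof of Lemma 5

*Random sections.* Fix $\theta^*$. Suppose that the solution set of $S(\theta^*)x=b(\theta^*)$ contains an affine subspace $\mathcal A$ of codimension at most $d$. Let $\chi$ be a nonzero polynomial on $\mathcal A$, of polynomial degree. We claim that, for $\sigma=\operatorname{rank}S(\theta^*)$ and with high probability, (7) is nonsingular at $\theta^*$ and some $u$ gives a point $x\in\mathcal A$ with $\chi(x)\ne0$.

Put $e=\max(\nu-\sigma-d,0)$, so that $\dim\mathcal A\ge e$. The following hold with high probability:

- $\Gamma S(\theta^*)$ has rank $\sigma$, so multiplying by $\Gamma$ does not change the solution set.
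- $\Phi$ is injective on $\ker S(\theta^*)$, so (7) is nonsingular.
- The last $e$ rows of $\Phi$ are independent on the direction space of $\mathcal A$.

Extend these $e$ rows to affine coordinates on $\mathcal A$, and expand $\chi$ in the other coordinates. Some coefficient is a nonzero polynomial in the first $e$ coordinates. With high probability it does not vanish at the last $e$ entries of $g$. So there is $x\in\mathcal A$ with $\chi(x)\ne0$ such that $\Phi x$ and $g$ agree in their last $e$ entries. The other entries are matched by choosing $u$. This proves the claim.

*Choice of $\theta^*$.* Let $Z^*$ have blocks $U^*,V^*,W^*$, and take $W=W^*$. Choose $G$ with column space $\{w:U^*w\in\operatorname{col}A_0\}$. Choose $G'$ with row space $\{w^T:w^TV^*\in\operatorname{row}B_0\}$. Then choose $M$ and $M'$ so that $U^*$ solves (5) and $V^*$ solves (6).

*Moving $V$.* Let $V^*+\delta V$ be any solution of (6), and put

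$$\Delta_j=\begin{bmatrix}0&0\\ \delta V_j&0\end{bmatrix}.$$

We check the four blocks of $q(Z^*+\Delta)$.

- By (4), the rows of $U^*J_q$ lie in the row space of $G'$. Since $G'\delta V=0$, we get $U^*J_q\,\delta V=0$. The upper left block vanishes.
- The upper right block does not involve $V$.
- The lower left block vanishes by (6).
- The lower right block is a linear function of the $s\times s$ matrix $\delta V\,U^*$.

So all relations hold after at most $s^2$ linear conditions on $\delta V$.

The resulting space is the space $\mathcal L$ of Lemma 4 for $D=Z^*$. Here $H$ is spanned by the last $h$ unit vectors, and $\mathcal P$ consists of the $\xi\in H^m\cong\mathbb C^s$ that satisfy $G'\xi=0$ and vanish in the prescribed rows.

Thus $V^*+\mathcal L_1$ has codimension at most $d$ in the solution set of (6). The polynomial $\varphi(\Delta)\,\psi(Z^*+\Delta)$ is nonzero on it, because both factors are. By the claim, some $V=V(\theta^*,u)$ gives a completion with blocks $U^*,V,W^*$ at which $\psi\ne0$.

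*Moving $U$.* Equation (4) for this new completion shows that the columns of $J_qV$ lie in the column space of $G$. Hence $\delta U\,G=0$ implies $\delta U\,J_qV=0$. The new completion also has multiplicities at most $2h+1$, and it does not depend on the random choices made for $U$. The transposed argument therefore applies to (5), with the same $\theta^*$. It gives $U=U(\theta^*,u')$ such that $U,V,W^*$ form a completion with $\psi\ne0$. ∎

## Appendix E: Proof of Theorem 2 and Corollary 1

By Lemmas 2, 3 and 5, with $\psi=1$, it suffices to search the candidate families of the deflated problem for a completion.

We express diagonalisability of a matrix $Z$ through the classical Hankel matrix of power sums. For $1\le e\le R$, put

$$p_e(\lambda)=\det\begin{bmatrix}(\operatorname{tr}Z^{i+j})_{0\le i<e,\ 0\le j\le e}\\ 1\quad\lambda\quad\cdots\quad\lambda^e\end{bmatrix},\qquad \eta_e=\det(\operatorname{tr}Z^{i+j})_{0\le i,j<e}.$$

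Then $Z$ is diagonalisable if and only if $\eta_e\ne0$ and $p_e(Z)=0$ for some $e$. Indeed, $\eta_e\ne0$ implies that $Z$ has at least $e$ distinct eigenvalues and that $\deg p_e=e$. If also $p_e(Z)=0$, the minimal polynomial is squarefree. For the converse, let $e$ be the number of distinct eigenvalues. The Vandermonde factorisation of the Hankel matrix shows that $\eta_e\ne0$ and that $p_e$ vanishes at every eigenvalue.

After clearing denominators, the statement "$Z(\omega)$ is defined and is a completion" is a Boolean combination of polynomial equations. Their number, degrees and coefficient lengths are $L^{O(1)}$. They have $v=O(m^2(h+1)^4)$ variables, so they can be expanded by interpolation in time $L^{O(v)}$.

Separate real and imaginary parts, and apply the following result [18]. Given $M$ integer polynomials of degree at most $\delta$ in $v$ real variables, one can compute a point in every realisable sign pattern. The time is $(M\delta)^{O(v)}$ times a polynomial in the coefficient length, and each point is given over a number field of degree $\delta^{O(v)}$. This proves Theorem 2.

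The diagonalisable case of Corollary 1 is Problem P with $Y_0=I$, $Y_j=X_j$ and no quadratic forms.

For arbitrary commuting extensions, omit the deflation and the diagonalisability test. Appendix D then applies with $\mathcal L_1=\mathcal L$ and $\varphi=1$. It used diagonalisability and the multiplicities only to invoke Lemma 4, which is no longer needed. ∎

## Appendix F: Proof of Theorem 1

*Rank and decomposition.* Algorithm 1 returns only after verifying (2), so it never returns a value of $R$ below the rank. In particular, it answers correctly if (1) fails.

Suppose that (1) holds, the compression is faithful, and $R=\operatorname{rank}\boldsymbol{\mathcal Y}$. By Lemma 1, Problem P is solvable with $h\le2k$. Theorem 2 finds a completion $Z$ with high probability. We absorb all changes of basis into $P$ and $Q$.

A joint eigenbasis of $Z$ gives a minimal CPD of $\boldsymbol{\mathcal Y}'$ in which every vector in modes $n\ge3$ has zeroth entry 1. By Lemma 1, this CPD lifts to $\boldsymbol{\mathcal Y}$, and the lifted vectors are constant on each joint eigenspace. Their $i$th entries in mode $n$ are therefore the eigenvalues of a matrix $T^{(n)}_i$ in the algebra generated by $Z$. These matrices satisfy (2).

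To compute $T^{(n)}_i$, let $j$ run over the slice indices whose mode-$n$ component is 0. The matrix $PZ_jT^{(n)}_iQ$ must equal the corresponding slice of $\boldsymbol{\mathcal Y}$, taken at index $i$ in mode $n$ and compressed in the other modes from 3 on. These are linear equations on the algebra generated by $Z$, over the number field of $Z$. They have only one solution, because the Khatri–Rao product of the other $N-1$ factor matrices has full column rank.

For fixed $N$ and $k$, both $m$ and $h$ are bounded, so the total time is polynomial. For $N=3$ we have $m=6k+1$, and the exponent is $O(k^6)$.

*Uniqueness.* If $\boldsymbol{\mathcal Y}$ has two distinct minimal CPDs, fix them in advance. With high probability the compression is faithful for both and keeps them distinct. Conversely, distinct minimal CPDs of $\boldsymbol{\mathcal Y}'$ have distinct lifts. It therefore suffices to decide whether the undeflated Problem P has two solutions with different sets of terms.

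Let $Z$ be a completion for the solution already found. If $Z$ has a multiplicity of at least 2, two terms share the same point $c$. Their matrices $a_tb_t^T$ sum to a matrix of rank 2, by minimality. Such a matrix has infinitely many decompositions, so the CPD is not unique.

Otherwise, for a random $\gamma$, the matrix $\gamma\cdot Z$ has simple spectrum. For any other completion $Z'$, the matrix $\gamma\cdot Z'$ differs from $\gamma\cdot Z$ only in the last $h$ rows and columns, that is, by a matrix of rank at most $2h$. So all completions have multiplicities at most $2h+1$, and Lemma 5 applies without deflation.

Define the *moments* of a completion by

$$P(\gamma\cdot Z)^eQ=\sum_t(\gamma\cdot c^t)^e\,a_tb_t^T,\qquad 0\le e<2R .$$

They depend only on the set of terms. Suppose that a second solution exists, and fix one. With high probability, $\gamma$ separates the at most $2R$ distinct points $c$ of the two solutions. By Vandermonde inversion, equal moments would give equal sums $\sum_{t:\,c^t=c}a_tb_t^T$ for every $c$. The first solution has $R$ distinct points with nonzero sums, so the two solutions would coincide. Hence the CPD is non-unique exactly when two completions have different moments.

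We test this with two independently drawn sets of candidate families, using the search of Appendix E in twice as many variables. If the CPD is unique, no such pair exists.

If it is not unique, the first set contains some completion $Z^1$ with high probability. Some completion $Z^*$ has a moment entry different from that of $Z^1$. Let $\psi(Z)$ be this moment entry of $Z$ minus its value at $Z^1$. By Lemma 5, with high probability the second set contains a completion with $\psi\ne0$, and the search finds a pair with different moments. ∎

## References

[1] A. Stegeman and P. Comon, "Subtracting a best rank-1 approximation may increase tensor rank," *Linear Algebra Appl.*, vol. 433, 2010.

[2] J. Håstad, "Tensor rank is NP-complete," *J. Algorithms*, vol. 11, 1990.

[3] C. J. Hillar and L.-H. Lim, "Most tensor problems are NP-hard," *J. ACM*, vol. 60, 2013.

[4] A.-H. Phan, P. Tichavský, and A. Cichocki, "Tensor deflation for CANDECOMP/PARAFAC. Part 3: Rank splitting," arXiv preprint, 2015.

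[5] S. E. Leurgans, R. T. Ross, and R. B. Abel, "A decomposition for three-way arrays," *SIAM J. Matrix Anal. Appl.*, vol. 14, 1993.

[6] P. Koiran and R. Oliveira, "Tensor decomposition beyond uniqueness, with an application to the minrank problem," arXiv:2510.26587, 2025.

[7] I. Domanov and L. De Lathauwer, "Canonical polyadic decomposition of third-order tensors: Reduction to generalized eigenvalue decomposition," *SIAM J. Matrix Anal. Appl.*, vol. 35, 2014.

[8] H. Chen and L. Rademacher, "Overcomplete order-3 tensor decomposition, blind deconvolution, and Gaussian mixture models," *SIAM J. Math. Data Sci.*, vol. 4, 2022.

[9] S. Sivan, "Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization," arXiv:2609.13693, 2026.

[10] P. Koiran, "An efficient uniqueness theorem for overcomplete tensor decomposition," in *Proc. SODA*, 2025; updated version, arXiv:2404.07801.

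[11] P. K. Kothari, A. Moitra, and A. S. Wein, "Overcomplete tensor decomposition via Koszul–Young flattenings," arXiv preprint, 2024.

[12] J. JaJa, "Optimal evaluation of pairs of bilinear forms," *SIAM J. Comput.*, vol. 8, 1979.

[13] V. Bhargava, S. Saraf, and I. Volkovich, "Reconstruction algorithms for low-rank tensors and depth-3 multilinear circuits," in *Proc. STOC*, 2021.

[14] V. Strassen, "Rank and optimal computation of generic tensors," *Linear Algebra Appl.*, vol. 52/53, 1983.

[15] I. Degani, J. Schiff, and D. J. Tannor, "Commuting extensions and cubature formulae," *Numer. Math.*, vol. 101, 2005.

[16] P. Koiran, "On the uniqueness and computation of commuting extensions," arXiv:2401.01302, 2024.

[17] B. Lovitz and F. Petrov, "A generalization of Kruskal's theorem on tensor decomposition," *Forum Math. Sigma*, vol. 11, 2023.

[18] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006, ch. 13.

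[19] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
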